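\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\P}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[ISS of switched networks]{Counting switches along moving observers:
input-to-state stability of Lipschitz switched networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

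\begin{abstract}
This article concerns input-to-state stability (ISS) of networks in which every
node has its own switching signal. The network may be finite or infinite. It has
bounded degree and globally Lipschitz finite-range dynamics, and its frozen mode
configurations have Lyapunov-like functions uniformly comparable with an $\ell^p$
norm. Unstable modes are allowed, and no small-gain condition is imposed.

Classical criteria charge for every switch in the network. We prove that it is
enough to charge, at the same prices, for what is seen near an observer moving
with bounded speed. The resulting ISS constants do not depend on the size of the
network, and on infinite graphs the total number of switches may grow arbitrarily
fast. The criterion gives exactly the worst growth exponent compatible with the
Lyapunov constants, provided that the nodes have a common positive dwell time and
that either $p=\infty$ or the graph has subexponential growth.

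For $n$ nodes with decay rate $\lambda>0$ and comparison constant $\mu$, driven by
periodic clocks with independent uniform phases, the critical period for
guaranteed ISS is asymptotically $(\ln\mu/\lambda)\ln n/\ln\ln n$. The classical
bound is $(\ln\mu/\lambda)\,n$. Poisson clocks preserve node-wise ISS in the mean
at a switching rate independent of $n$.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
In a \emph{switched system} a time-dependent signal decides which member of a
family of vector fields drives the state \cite{Lib}. In a \emph{switched network}
many such systems sit at the nodes of a graph, interact with their neighbours, and
follow separate signals. The basic question of stability under constrained
switching is the same for both: knowing how the system behaves while the modes are
frozen, find the signals under which it is input-to-state stable (ISS).

The standard answer balances the decay of Lyapunov-like functions, at a rate
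$\lambda$, against their growth by a factor $\mu$ at each switch. This yields the
average dwell time condition $\tau_a>\ln\mu/\lambda$ \cite{HM,VCL} and its
versions with unstable modes \cite{ML}. Kundu, Chatterjee and Liberzon \cite{KCL}
gave a general form of the balance, with the aim of admitting signals whose number
of switches is not bounded by an affine function of time. Later work treats
asymptotic conditions \cite{KC}, nonlinear rates \cite{LTL} and converse theorems
\cite{DT}. A balance of this kind charges for every switch. It therefore allows
only affinely many switches with $\mu>1$ (Remark \ref{r:affine}), and applied to
$n$ nodes it asks each node to switch $n$ times more slowly than it could alone.

For networks there is a second approach, in which ISS estimates for the individual
nodes are combined under a small-gain or dominance condition. It covers hybrid
subsystems with their own dwell time clocks \cite{MYL}, infinite networks
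\cite{Kaw}, abstractions of infinite switched networks \cite{Sha},
size-independent estimates \cite{Sil}, and plug-and-play operation \cite{Zak}.
Such a condition requires the coupling to be weak, which does not follow from
stability of the frozen network.

In this article we keep the hypotheses of the first approach, in their Lipschitz
and exponential form, and add only that the interactions are local on a graph of
bounded degree. We then determine which switches have to be paid for. Our
contributions are the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item The network is ISS if the balance is negative, with a margin, for every
observer who moves with bounded speed and sees a bounded distance. The prices are
the classical ones. The speed, the distance and the ISS constants do not depend on
the size of the network (Theorem \ref{t:main}). On infinite graphs this admits
arbitrarily fast growth of the number of switches, even though all of them have
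$\mu>1$.
\item The criterion is exact. The largest growth exponent among networks with given
Lyapunov constants equals the largest balance rate among observers (Theorem
\ref{t:exact}). Here the nodes need a common positive dwell time, and we require
either the supremum norm or a graph of subexponential growth.
\item For stable modes and unsynchronized periodic clocks, the factor $n$ in the
classical bound is replaced by $\ln n/\ln\ln n$, with a sharp leading constant.
Guaranteeing ISS constants independent of $n$ takes a period that is a positive
power of $n$ (Theorem \ref{t:clock}).
\item For stable modes and Poisson clocks of small rate $\nu$, every node is ISS in
the mean, uniformly in the size. On $\Z^d$ the loss of decay rate is
$O(\nu^{1/(d+1)})$, and in the supremum norm this order is attained (Theorem
\ref{t:poisson}).
\end{itemize}

Several ideas that we use come from elsewhere. Lemma \ref{l:prop} is a propagation
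estimate of Lieb--Robinson type \cite{LR}. Locality has been used to obtain
size-independent conclusions for probabilistic cellular automata \cite{MaS}, for
slowly driven quantum lattices \cite{BDF}, and for time-invariant spatially
distributed linear systems \cite{MoS}. Maximizing over observers is a last-passage
problem. For random clocks we estimate it by familiar counts of lattice animals
\cite{CGGK} and of increasing paths under random labels \cite{NO}.

Section \ref{s:prelim} describes the model and the quantities attached to a
signal. The theorems are stated in \S\ref{s:main} and illustrated in
\S\ref{s:ex}. We relate them to earlier criteria in \S\ref{s:disc} and conclude in
\S\ref{s:concl}. The proofs are collected in \S\ref{s:proofs}.

{\bf Notations}: $\dist$ is the graph distance, equal to $+\infty$ between
different components. $B_k(i)$ and $B_k(Z)$ are the sets of nodes within distance
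$k$ of a node $i$ and of a set $Z$. We write $\abs{\cdot}$ for the norm at a node
and for cardinality, $\norm{\cdot}$ for the $\ell^p$ norm over the nodes, and
$\norm{v}_{[s,t]}$ for the essential supremum of $\norm{v(\cdot)}$ on $[s,t]$. For
a scalar function $w$ on the nodes, $wx:=(w(i)x_i)_i$. Finally, $a^+:=\max\{a,0\}$.

\section{Preliminaries}\label{s:prelim}
Let $G$ be a graph with a finite or countable set of nodes $I$ and degrees at most
$\Delta$, where $\Delta\ge2$. Let $\P$ be a finite set of at least two modes. An
element $q\in\P^I$ is called a \emph{configuration}. We study the \emph{switched
network}
\begin{equation}\label{e:net}
\dot x_i(t)=f_i\bigl(\sigma(t),x(t),v_i(t)\bigr),\qquad i\in I,\quad t\ge0 .
\end{equation}
The state $x_i$ and the input $v_i$ of a node lie in finite-dimensional normed
spaces. We fix $p\in[1,\infty]$ and require $x=(x_i)$ and $v=(v_i)$ to have finite
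$\ell^p$ norm. Inputs have measurable components and essentially bounded norm. A
\emph{switching signal} is a collection $\sigma=(\sigma_i)_{i\in I}$ of
right-continuous piecewise constant maps $\sigma_i:[0,+\infty[\,\to\P$. Each
$\sigma_i$ has finitely many switches on bounded intervals, but the network as a
whole may have infinitely many.

\begin{definition}
The network is \emph{ISS} under $\sigma$ if there are $\beta\in\mathcal{KL}$ and
$\chi\in\mathcal K_\infty$ such that all solutions satisfy
$\norm{x(t)}\le\beta(\norm{x(0)},t)+\chi(\norm{v}_{[0,t]})$ for $t\ge0$. It is
\emph{exponentially ISS} if there are $C,\eta>0$ such that all solutions satisfy
\[
\norm{x(t)}\le Ce^{-\eta(t-s)}\norm{x(s)}+C\norm{v}_{[s,t]},\qquad 0\le s\le t .
\]
The \emph{growth exponent} $\omega(f,\sigma)$ is the infimum of those $\ell\in\R$
for which there is a $C$ with $\norm{x(t)}\le Ce^{\ell(t-s)}\norm{x(s)}$ for all
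zero-input solutions and all $0\le s\le t$.
\end{definition}

\subsection{Properties of the family of systems}
\begin{assumption}\label{a:local}
There are an integer $r\ge1$ and $L>0$ such that, for all $i$ and $q$, the map
$f_i(q,\cdot,\cdot)$ depends only on the restriction of $q$ to $B_r(i)$, vanishes
at $(0,0)$, and satisfies
\[
\abs{f_i(q,x,v_i)-f_i(q,x',v_i')}\le L\max_{j\in B_r(i)}\abs{x_j-x_j'}+L\abs{v_i-v_i'} .
\]
\end{assumption}
Since $\abs{B_k(i)}\le\Delta^{k+1}$, the right-hand side of \eqref{e:net} is
Lipschitz in $x\in\ell^p$ with constant $L\Delta^{r+1}$. Picard iteration gives a
unique global solution of the componentwise integral equations with locally
bounded norm.

\begin{assumption}\label{a:lyap}
There are $M\ge1$, numbers $\lambda_a\in\R$ and $\mu_{ab}>1$ for $a\ne b$ in $\P$,
and functions $V_q$, $q\in\P^I$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
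\item $\norm{x}\le V_q(x)\le M\norm{x}$.
\item Zero-input solutions with $\sigma\equiv q$ satisfy
$V_q(x(t))\le e^{-\lambda(q)t}V_q(x(0))$, where $\lambda(q):=\min_i\lambda_{q_i}$.
\item $V_{q'}\le\mu_{ab}V_q$ whenever $q'$ arises from $q$ by changing the mode of
one node from $a$ to $b$.
\end{enumerate}
\end{assumption}
We put $\mu_{aa}:=1$ and assume $\mu_{ac}\le\mu_{ab}\mu_{bc}$. This loses nothing,
because $\mu_{ac}$ may be replaced by the least product along a chain of modes from
$a$ to $c$. We call $\lambda_a,\mu_{ab}$ the \emph{Lyapunov constants}. Together
with $\abs{\P},\Delta,r,L,M$ they form the \emph{structural constants}.

\begin{remark}
Assumption \ref{a:lyap} is the network form of the Lyapunov hypotheses of
\cite{KCL}. Modes with $\lambda_a\le0$ are permitted, and a single node in such a
mode may destabilize the frozen network. Quadratic Lyapunov functions are covered
by taking $p=2$ and square roots.

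The functions $V_q$ need not be assembled from functions of single nodes. If the
frozen networks satisfy $\norm{x(t)}\le Me^{-\lambda(q)t}\norm{x(0)}$ with $M>1$,
then $V_q(x(0)):=\sup_{t\ge0}e^{\lambda(q)t}\norm{x(t)}$ works with $\mu_{ab}=M$.
So for stable modes the assumption amounts to uniform exponential stability under
constant signals.
\end{remark}

\subsection{Properties of the switching signal}
For a nonempty set $Z\subset I$ let $\mathrm N_{ab}(Z;s,t)$ be the number of
switches from $a$ to $b$ made by nodes of $Z$ during $]s,t]$. The \emph{balance} of
$Z$ is
\begin{equation}\label{e:psi}
\psi(Z;s,t):=\sum_{a\ne b}(\ln\mu_{ab})\,\mathrm N_{ab}(Z;s,t)
-\int_s^t\min_{i\in Z}\lambda_{\sigma_i(u)}\,du\ \in\ ]-\infty,+\infty].
\end{equation}
It is additive in time and nondecreasing in $Z$. If $\psi(I;s,t)$ is finite, then
only finitely many switches occur in $]s,t]$. Applying (ii) between switches and
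(iii) once per switch gives the classical zero-input estimate
\begin{equation}\label{e:classical}
\norm{x(t)}\le Me^{\psi(I;s,t)}\norm{x(s)} .
\end{equation}
We shall replace $I$ in this estimate by a moving ball.

\begin{definition}
Let $R\ge1$ be an integer. An \emph{$R$-observer} is a left-continuous piecewise
constant map $\gamma:[0,+\infty[\,\to I$ such that
\[
\dist(\gamma(t),\gamma(t'))\le R\,(1+\abs{t-t'})\qquad\text{for all }t,t'.
\]
Its balance $\Psi_R(\gamma;s,t)$ is the sum of $\psi(B_R(\gamma(t'));s',t')$ over
the maximal subintervals $]s',t']$ of $]s,t]$ on which $\gamma$ is constant.

Let $\Lambda_R(\sigma)$ be the infimum of those $\ell$ for which there is a $c$
with $\Psi_R(\gamma;s,t)\le c+\ell(t-s)$ for all $R$-observers and all $0\le s<t$.
The \emph{observer exponent} of $\sigma$ is
$\Lambda(\sigma):=\sup_R\Lambda_R(\sigma)\in\,]-\infty,+\infty]$.
\end{definition}
Thus $\Lambda(\sigma)$ depends only on the graph, the signal and the Lyapunov
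constants. The word ``observer'' refers to a moving point of view and is unrelated
to state estimation.

\section{Main Results}\label{s:main}
\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:local} and \ref{a:lyap} hold. For every
$\varepsilon>0$ there are $R$ and $C$, depending only on $\varepsilon$ and the
structural constants, with the following property. Let $c\ge0$ and $\eta\in\R$,
and let $\sigma$ satisfy
\begin{equation}\label{e:cond}
\Psi_R(\gamma;s,t)\le c-\eta(t-s)\quad\text{for every $R$-observer $\gamma$ and all $0\le s<t$.}
\end{equation}
Then every zero-input solution satisfies
\begin{equation}\label{e:concl}
\norm{x(t)}\le Ce^{c-(\eta-\varepsilon)(t-s)}\norm{x(s)},\qquad 0\le s\le t .
\end{equation}
If $\eta>\varepsilon$, the network is exponentially ISS, with constants that depend
only on $c,\eta,\varepsilon$ and the structural constants.
\end{theorem}

\begin{remark}
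The theorem holds for every $p$ and every graph of bounded degree, including trees
and expanders. Two difficulties have to be met. First, influence in \eqref{e:net}
travels arbitrarily fast, though with small amplitude, whereas \eqref{e:cond} says
nothing about fast paths. Second, for $p<\infty$, adding up estimates over balls
loses a power of the volume of a ball. On a tree this loss is exponential in time
and would destroy the rate $\eta$. Lemmas \ref{l:path} and \ref{l:step},
respectively, deal with these points.
\end{remark}

The next theorem shows that no better criterion can be drawn from the Lyapunov
constants. We say that $G$ has \emph{subexponential growth} if
$k^{-1}\sup_i\ln\abs{B_k(i)}\to0$. Finite graphs and subgraphs of $\Z^d$ have this
property.

\begin{theorem}\label{t:exact}
Suppose that $p=\infty$ or that $G$ has subexponential growth. Fix the Lyapunov
constants. Let $\sigma$ be a signal for which there is a $\delta>0$ such that any
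two switches of the same node are at least $\delta$ apart. Then
\[
\sup_f\omega(f,\sigma)=\Lambda(\sigma),
\]
where $f$ ranges over the networks on $G$ that satisfy Assumptions \ref{a:local}
and \ref{a:lyap} with these Lyapunov constants and some $r,L,M$. If
$\Lambda(\sigma)<0$, all these networks are exponentially ISS under $\sigma$. If
$\Lambda(\sigma)>0$, one of them is not ISS under $\sigma$.
\end{theorem}

We now turn to nodes that do not coordinate their switching. For the rest of this
section let $\lambda_a=\lambda>0$ and $\mu_{ab}=\mu$ for all $a\ne b$, and put
\[
\tau_*:=\frac{\ln\mu}{\lambda},\qquad \ell_n:=\frac{\ln n}{\ln\ln n}.
\]
Each node carries a random clock. A signal is \emph{clocked} if every node switches
only at ticks of its own clock. Whether it switches, and to which mode, may be
decided by an adversary who knows all the clocks. For $\P=\{0,1\}$ the
\emph{toggling signal} starts from $\sigma_i(0)=0$ and switches at every tick.

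\begin{theorem}\label{t:clock}
Let $G_n$ be connected graphs with $n$ nodes and degrees at most $\Delta$. Let the
clock of node $i$ tick at the times $(\varphi_i+k)\tau_n$, $k=0,1,\dots$, where the
phases $\varphi_i$ are independent and uniform on $]0,1[$. The inequalities on
$\tau_n$ below are required for all large $n$.

For fixed $r,L,M$, the following hold with probability tending to $1$,
simultaneously for all networks on $G_n$ that satisfy Assumptions \ref{a:local} and
\ref{a:lyap} and for all clocked signals.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\tau_n\ge\alpha\tau_*\ell_n$ with $\alpha>1$, the network is
exponentially ISS.
\item If $\tau_n\ge n^{\alpha}$ with $\alpha>0$, it is exponentially ISS with
constants independent of $n$.
\end{enumerate}
Conversely, in each of the following cases there are linear networks on $G_n$ with
the stated behaviour under the toggling signal. They have two modes and
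two-dimensional nodes, do not depend on the phases, and satisfy both assumptions
with $r,L,M$ independent of $n$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,start=3]
\item If $\tau_*\le\tau_n\le\alpha\tau_*\ell_n$ with $\alpha<1$, then with
probability tending to $1$ there is an unbounded zero-input solution.
\item If $\tau_n\to\infty$ and $\ln\tau_n=o(\ln n)$, then the supremum of
$\norm{x(t)}/\norm{x(0)}$ over $t\ge0$ and nonzero zero-input solutions tends to
infinity in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
There are $n$ ticks per period, so \eqref{e:classical} requires $\tau_n>n\tau_*$.
By (a) and (c), the threshold determined by $\lambda$ and $\mu$ is $\tau_*\ell_n$,
whatever the shape of the graphs. In (c) the constants $L$ and $M$ depend on
$\alpha$.
\end{remark}

\begin{theorem}\label{t:poisson}
Suppose that Assumptions \ref{a:local} and \ref{a:lyap} hold and that the clocks
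are independent Poisson processes of rate $\nu$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every $\eta\in\,]0,\lambda[$ there are $\nu_0,C>0$, depending only on
$\eta$ and the structural constants, such that the following holds for
$\nu\le\nu_0$. There are random variables $\Theta_i(t)$, determined by the clocks,
such that $\E\,\Theta_i(t)\le C$ and
\begin{equation}\label{e:mean}
\abs{x_i(t)}\le\Theta_i(t)\bigl(e^{-\eta t}\norm{x(0)}+\norm{v}_{[0,t]}\bigr)
\end{equation}
for all $i$, all $t\ge0$, all clocked signals and all solutions.
\item If $G=\Z^d$, there is a $C_1$, depending only on $d$ and the structural
constants, such that for all small $\nu$ the same conclusion holds with
$\eta=\lambda-C_1\nu^{1/(d+1)}$. Here $C$ may depend on $\nu$.
\item For $G=\Z^d$ and $p=\infty$ there are a two-mode network satisfying both
assumptions, an initial state and a $c_1>0$ such that, for all small $\nu$, the
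zero-input solution under the toggling signal satisfies
\[
\liminf_{t\to\infty}t^{-1}\ln\abs{x_0(t)}\ge-\lambda+c_1\nu^{1/(d+1)}
\quad\text{almost surely.}
\]
Here $x_0$ is the state of the node at the origin.
\end{enumerate}
\end{theorem}

\begin{remark}
Periodic clocks guarantee a dwell time and Poisson clocks do not, yet only the
former have to slow down as the network grows. A rare unfavourable arrangement of
phases recurs in every period, while an unfavourable arrangement of Poisson ticks
does not persist. The estimate \eqref{e:mean} is node-wise and in the mean; it does
not assert pathwise ISS. By Fatou's lemma, (c) shows that the power of $\nu$ in (b)
cannot be improved.
\end{remark}

\section{Numerical Example}\label{s:ex}
The following linear network is also used in the proof of Theorem \ref{t:clock}.
Let the nodes form the chain $\Z$ or a ring $\Z/m\Z$. Let $\P=\{0,1\}$ and
$x_i=(x_i^0,x_i^1)$, with $\abs{x_i}=\abs{x_i^0}+\abs{x_i^1}$. For $K>0$ and
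$\kappa\in\,]0,1[$, the dynamics in configuration $q$ is
\begin{equation}\label{e:ring}
\dot x_i^{q_i}=-\lambda x_i^{q_i}+\kappa\mu K\,x_{i-1}^{1-q_{i-1}}+v_i,\qquad
\dot x_i^{1-q_i}=-(\lambda+K)\,x_i^{1-q_i}.
\end{equation}
Each node fills one of its two compartments and drains the other into the next
node. A switch exchanges their roles. Put
\[
W_i:=\abs{x_i^{q_i}}+\mu\abs{x_i^{1-q_i}},\qquad
Y_k:=\sum_i\kappa^{\dist(k,i)}W_i,\qquad V_q(x):=\norm{(Y_k)_k},
\]
with distances taken along the chain or ring. Because
$\kappa^{1+\dist(k,i+1)}\le\kappa^{\dist(k,i)}$, the terms containing $K$ make a
nonpositive contribution to the derivative of $Y_k$. So $Y_k$ decays at least at
rate $\lambda$ when $v=0$. A switch multiplies one $W_i$ by at most $\mu$. Hence
Assumption \ref{a:lyap} holds for every $p$, with $M=\mu(1+\kappa)/(1-\kappa)$.

Zero-input solutions that start nonnegative stay nonnegative. Suppose that node $i$
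switches at $t$, that node $i+1$ switches at $t'>t$, and that neither switches in
$]t,t'[$. Let $\xi$ and $\xi'$ be the contents, at these times, of the compartments
that then begin to drain. Integrating \eqref{e:ring} gives
\begin{equation}\label{e:hop}
\xi'\ge\kappa\mu\bigl(1-e^{-K(t'-t)}\bigr)e^{-\lambda(t'-t)}\xi .
\end{equation}

Take the chain with $\lambda=1$, $\mu=4$, $\kappa=0.9$ and $K=10$. We compare two
signals in which no node switches more than once.
\begin{enumerate}[leftmargin=*]
\item Node $k$ switches at time $k$, for $k\ge1$. An observer with unit speed sees
every switch, so $\Lambda=\ln4-1\approx0.386$. By \eqref{e:hop} there is a solution
that grows by at least $3.6(1-e^{-10})e^{-1}\approx1.324$ per unit of time. Thus
$0.280\le\omega\le0.387$, the upper bound coming from Theorem \ref{t:exact}. Every
fixed ball sees only finitely many switches, so it is essential in the definition
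of $\Lambda$ that observers move.
\item At time $k\ge1$ the $2^k$ nodes $j^2$ with $2^k\le j<2^{k+1}$ switch. The
number of switches grows exponentially, and \eqref{e:classical} gives no decay.
During $]s,t]$ an $R$-observer sees only nodes in an interval of length
$2R(2+t-s)$, which contains at most $1+\sqrt{2R(2+t-s)}$ squares. So $\Lambda=-1$.
The network is exponentially ISS, as is every other network on $\Z$ that satisfies
our assumptions with these Lyapunov constants.
\end{enumerate}

\section{Discussion}\label{s:disc}
For a single node, $\Psi_R$ is the balance that is estimated in \cite{VCL,ML,KCL}.
For a network, Theorem \ref{t:main} implies that a bound on this balance with a
prescribed offset only has to be checked in balls of a fixed radius.

\begin{proposition}\label{p:ball}
Suppose that Assumptions \ref{a:local} and \ref{a:lyap} hold, and let $c\ge0$ and
$\eta>0$. There is a radius $D$ such that the network is exponentially ISS whenever
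\[
\psi(B_D(i);s,t)\le c-\eta(t-s)\qquad\text{for all $i$ and all $0\le s<t$.}
\]
The radius and the ISS constants depend only on $c,\eta$ and the structural
constants.
\end{proposition}

In particular, we obtain a network analog of the ISS version of
\cite[Theorem 2]{ML}. For $\P_U=\emptyset$ it is an analog of
\cite[Theorem 3.1]{VCL}.

\begin{proposition}\label{p:adt}
Let $\P=\P_S\sqcup\P_U$. Suppose that both assumptions hold with $\mu_{ab}=\mu$,
with $\lambda_a=\lambda_S>0$ on $\P_S$, and with $\lambda_a=-\lambda_U\le0$ on
$\P_U$. Let $\mathrm N_0,\mathrm T_0\ge0$ and
\[
0\le\overline\rho<\frac{\lambda_S}{\lambda_S+\lambda_U},\qquad
\tau_a>\frac{\ln\mu}{\lambda_S(1-\overline\rho)-\lambda_U\overline\rho}.
\]
There is a radius $D$, independent of the size of the network, such that the
network is exponentially ISS if, in every ball of radius $D$ and on every interval
$]s,t]$,
\begin{itemize}[label=$\circ$,leftmargin=*]
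\item there are at most $\mathrm N_0+(t-s)/\tau_a$ switches, and
\item the total time during which some node has a mode in $\P_U$ is at most
$\mathrm T_0+\overline\rho\,(t-s)$.
\end{itemize}
\end{proposition}

\begin{remark}\label{r:affine}
If $\psi(I;s,t)$ is bounded above, then \eqref{e:psi} bounds the total number of
switches by an affine function of $t-s$. The same applies to
\cite[Theorem 3.1]{KCL} when all its comparison constants exceed $1$, because
activation times cannot exceed $t-s$.

Proposition \ref{p:adt} has no such limitation. Let $\P_U=\emptyset$,
$\mathrm N_0=1$ and $\overline\rho=0$. Colour the nodes with $k=\Delta^{2D+1}$
colours so that nodes within distance $2D$ differ, and let colour $j$ switch at the
times $(j+lk)\tau_a$, $l\ge0$. The proposition applies, and every node switches at
a rate independent of the size of the network. It still applies if switches are
omitted. On an infinite graph the number of switches in $]0,t]$ can therefore be
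made finite and, for large $t$, larger than any prescribed nondecreasing function.
\end{remark}

\section{Concluding remarks}\label{s:concl}
For Lipschitz networks with local interactions, the quantity that governs ISS is
the switching balance along paths of bounded speed. It yields a size-independent
criterion and sharp laws for unsynchronized clocks.

Our hypotheses of global Lipschitz continuity and norm-comparable Lyapunov-like
functions are stronger than those used for a single system in \cite{KCL}. The
radius $R$ is explicit, of order $\varepsilon^{-2}$, but we have not tried to make
it small. Theorem \ref{t:exact} does not decide ISS when $\Lambda(\sigma)=0$. We
also do not know whether its lower bound holds for $p<\infty$ on graphs of
exponential growth.

\section{Proofs}\label{s:proofs}
Put $\overline\lambda:=\max_a\abs{\lambda_a}$ and
\[
\Gamma:=\max\{L\Delta^{r+1},\overline\lambda\},\quad
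\theta:=\ln(2\Delta),\quad A:=Le^{3\theta r},\quad C_0:=4M(\abs{\P}+1)+2 .
\]
Then $\theta>1$. At most $\Delta^k$ nodes lie at distance $k$ from a given node, so
\begin{equation}\label{e:sum}
\sum_je^{-\theta\dist(i,j)}\le2\qquad\text{for every }i .
\end{equation}
If $x$ is a solution and $x^\circ$ is the zero-input solution with
$x^\circ(s)=x(s)$, Gronwall's inequality gives
\begin{equation}\label{e:gron}
\norm{x^\circ(t)}\le e^{\Gamma(t-s)}\norm{x(s)},\qquad
\norm{x(t)-x^\circ(t)}\le L(t-s)e^{\Gamma(t-s)}\norm{v}_{[s,t]}.
\end{equation}
We cut time into blocks of length $T\ge1$ and set
\[
\rho:=r+\lceil(4A+2\Gamma)T\rceil .
\]
The value of $T$ is chosen later. The constant $C_0$ does not depend on it.

Fix a block $]s,s+T]$ and a zero-input solution $x$. For a nonempty $Z\subset I$
let $\sigma^Z$ agree with $\sigma$ on $Z$ and equal, off $Z$, a fixed mode with the
largest $\lambda_a$. Let $x^Z$ be the zero-input solution under $\sigma^Z$ with
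$x^Z(s)=\one_Zx(s)$. The balance of $I$ under $\sigma^Z$ is the balance of $Z$
under $\sigma$. So \eqref{e:classical} and \eqref{e:gron} give
\begin{equation}\label{e:trunc}
\norm{x^Z(s+T)}\le M\exp\bigl(\min\{\Gamma T,\psi(Z;s,s+T)\}\bigr)\norm{\one_Zx(s)} .
\end{equation}

\begin{lemma}\label{l:prop}
If $B_\rho(i)\subset Z$, then
\[
\abs{x_i(s+T)-x^Z_i(s+T)}\le e^{-\Gamma T}\sup_je^{-2\theta\dist(i,j)}\abs{x_j(s)} .
\]
\end{lemma}
\begin{proof}
For $k=2,3$ put $[y]_k:=\sup_je^{-k\theta\dist(i,j)}\abs{y_j}$. Each $f(q,\cdot,0)$
is $A$-Lipschitz in both seminorms. Hence $[x(u)]_2\le e^{AT}[x(s)]_2$ on the
block.

The vector $f(\sigma(u),x(u),0)-f(\sigma^Z(u),x(u),0)$ vanishes on $B_{\rho-r}(i)$,
and its $[\cdot]_2$-seminorm is at most $2Ae^{AT}[x(s)]_2$. Its
$[\cdot]_3$-seminorm is therefore at most $2Ae^{AT-\theta(\rho-r)}[x(s)]_2$.
Likewise $[x(s)-x^Z(s)]_3\le e^{-\theta\rho}[x(s)]_2$. By Gronwall's inequality,
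\begin{align*}
[x(s+T)-x^Z(s+T)]_3&\le e^{AT}(1+2ATe^{AT})e^{-\theta(\rho-r)}[x(s)]_2\\
&\le e^{4AT-\theta(\rho-r)}[x(s)]_2 .
\end{align*}
The claim follows from the choice of $\rho$.
\end{proof}

Consider the nodes that switch during the block, and join two of them if their
distance is at most $4\rho$. We call the connected components \emph{clusters}. The
sets $B_{2\rho}(S)$, for distinct clusters $S$, are disjoint. Put
$Z(i):=B_{2\rho}(S)$ if $i\in B_\rho(S)$ for a cluster $S$, and $Z(i):=B_\rho(i)$
if there is no such cluster. Define
\[
g(i):=\min\{\Gamma T,\psi(Z(i);s,s+T)\}\in[-\Gamma T,\Gamma T].
\]
For a bounded function $w:I\to[0,+\infty[$ define
\[
(\T w)(j):=\sup_iw(i)\exp\bigl(g(i)-\theta(\dist(i,j)-\rho)^+\bigr).
\]

\begin{lemma}\label{l:step}
Every zero-input solution satisfies $\norm{w\,x(s+T)}\le C_0\norm{(\T w)\,x(s)}$.
\end{lemma}
\begin{proof}
Partition $I$ into \emph{classes} as follows. Each cluster $S$ gives the class
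$B_\rho(S)$. The remaining nodes $i$ are grouped according to the value of
$\min_{j\in B_\rho(i)}\lambda_{\sigma_j(s)}$, which gives at most $\abs{\P}$
further classes. On each class $F$ the function $g$ has a constant value $g_F$.
Every node belongs to $B_\rho(F)$ for at most $\abs{\P}+1$ classes $F$.

Let $E$ be a nonempty subset of a class $F$. If $F=B_\rho(S)$, then
$B_\rho(E)\subset B_{2\rho}(S)$. If $F$ is one of the other classes, no node of
$B_\rho(E)$ switches, and $\psi(B_\rho(E);s,s+T)=g_F$. In both cases
\eqref{e:trunc} yields
\begin{equation}\label{e:class}
\norm{x^{B_\rho(E)}(s+T)}\le Me^{g_F}\norm{\one_{B_\rho(E)}x(s)} .
\end{equation}

Split each class into the sets $F_k:=\{i\in F:2^{k-1}<w(i)\le2^k\}$, $k\in\Z$. Put
$y_i:=x_i^{B_\rho(F_k)}(s+T)$ for $i\in F_k$, and $y_i:=0$ if $w(i)=0$. Note that
\begin{equation}\label{e:level}
2^ke^{g_F}\le2(\T w)(j)\qquad\text{whenever }j\in B_\rho(F_k).
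\end{equation}
Let $p<\infty$. We apply \eqref{e:class} to each nonempty $F_k$. For fixed $j$ we
then sum a geometric series up to the largest $k$ with $j\in B_\rho(F_k)$ and use
\eqref{e:level}:
\begin{align*}
\sum_{i\in F}\bigl(w(i)\abs{y_i}\bigr)^p
&\le M^p\sum_j\abs{x_j(s)}^p\sum_{k:\,j\in B_\rho(F_k)}\bigl(2^ke^{g_F}\bigr)^p\\
&\le2(2M)^p\sum_{j\in B_\rho(F)}\bigl((\T w)(j)\abs{x_j(s)}\bigr)^p .
\end{align*}
Summing over the classes gives $\norm{wy}\le4M(\abs{\P}+1)\norm{(\T w)x(s)}$. For
$p=\infty$ this follows directly from \eqref{e:class} and \eqref{e:level}.

By Lemma \ref{l:prop} and the bound $g\ge-\Gamma T$,
\[
w(i)\abs{x_i(s+T)-y_i}\le\sum_je^{-\theta\dist(i,j)}(\T w)(j)\abs{x_j(s)} .
\]
By \eqref{e:sum}, the symmetric kernel $e^{-\theta\dist(i,j)}$ has norm at most $2$
on every $\ell^p$. Adding the two estimates proves the lemma.
\end{proof}

Now take $J$ consecutive blocks $]s+(k-1)T,s+kT]$, $1\le k\le J$, with their
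functions $g_k$ and operators $\T_k$. Call a sequence of nodes \emph{slow} if
consecutive terms are at distance at most $2\rho$. Put $H_0:=\sup w$ and, for
$1\le k\le J$,
\[
H_k:=C_0^k\sup\Bigl\{w(c_J)\exp\sum_{l=J-k+1}^Jg_l(c_l)\ :\ (c_{J-k+1},\dots,c_J)\text{ slow}\Bigr\}.
\]

\begin{lemma}\label{l:path}
Every solution satisfies
\[
\norm{w\,x(s+JT)}\le H_J\norm{x(s)}+LTe^{\Gamma T}\norm{v}_{[s,s+JT]}\sum_{k=0}^{J-1}H_k .
\]
\end{lemma}
\begin{proof}
Put $w_J:=w$ and $w_{k-1}:=\T_kw_k$. Lemma \ref{l:step} and \eqref{e:gron} give
\[
\norm{w_kx(s+kT)}\le C_0\norm{w_{k-1}x(s+(k-1)T)}+LTe^{\Gamma T}\norm{v}_{[s,s+JT]}\sup w_k .
\]
So it suffices to show that $C_0^k\sup w_{J-k}\le H_k$. We treat $k=J$; the other
cases are the same with fewer blocks. By the definition of $\T_k$, $\sup w_0$ is at
most the supremum over all sequences $i_1,\dots,i_J$ of
\[
w(i_J)\exp\Bigl(\sum_{l=1}^Jg_l(i_l)-\theta\sum_{l=2}^J(d_l-\rho)^+\Bigr),
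\qquad d_l:=\dist(i_{l-1},i_l).
\]
We may assume that all $d_l$ are finite.

We construct a slow sequence that pursues $(i_l)$ backwards in time. Let
$c_J:=i_J$. Obtain $c_{l-1}$ from $c_l$ by moving $\min\{2\rho,\dist(c_l,i_{l-1})\}$
steps along a shortest path towards $i_{l-1}$. The lags $e_l:=\dist(c_l,i_l)$
satisfy $e_J=0$ and $e_{l-1}\le(e_l+d_l-2\rho)^+$. Hence
\[
\rho\,\one_{\{e_{l-1}>0\}}\le e_l-e_{l-1}+(d_l-\rho)^+ .
\]
Summing over $l$ shows that $c_l\ne i_l$ for at most
$\rho^{-1}\sum_l(d_l-\rho)^+$ indices. At each of them
$g_l(i_l)-g_l(c_l)\le2\Gamma T\le\theta\rho$. Therefore
\[
\sum_lg_l(i_l)-\theta\sum_l(d_l-\rho)^+\le\sum_lg_l(c_l).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $m:=\lceil2\Gamma T/\min_{a\ne b}\ln\mu_{ab}\rceil$ and $R:=4\rho m$. We claim
that on every block
\begin{equation}\label{e:gball}
g(i)\le\psi(B_R(i);s,s+T).
\end{equation}
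Suppose that $i$ is within distance $\rho$ of a cluster with at least $m$ nodes.
Then $m$ of these nodes lie within distance $\rho+4\rho(m-1)\le R$ of $i$, so the
right-hand side is at least $2\Gamma T-\Gamma T\ge g(i)$. In all other cases
$Z(i)\subset B_R(i)$, and \eqref{e:gball} follows by monotonicity.

Take $T:=\max\{1,\varepsilon^{-1}\ln C_0\}$ and $w\equiv1$. Given a slow sequence
$(c_l)$, let $\gamma$ equal $c_l$ on the $l$-th block, $c_1$ before the first block
and $c_J$ after the last. Then
$\dist(\gamma(t),\gamma(t'))\le2\rho(1+\abs{t-t'}/T)$, so $\gamma$ is an
$R$-observer. By \eqref{e:gball} and \eqref{e:cond},
\[
\sum_lg_l(c_l)\le\Psi_R(\gamma;s,s+JT)\le c-\eta JT .
\]
Thus $H_J\le e^{c-(\eta-\varepsilon)JT}$.

For general $t$ apply Lemma \ref{l:path} with $J=\lfloor(t-s)/T\rfloor$, and use
\eqref{e:gron} on the remaining interval. Since $\Psi_R(\gamma;s,t)\ge-\Gamma(t-s)$,
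condition \eqref{e:cond} forces $\eta\le\Gamma$. So \eqref{e:concl} holds with
$C=e^{2\Gamma T}$.

If $\eta>\varepsilon$, choose $T_1$ with $Ce^{c-(\eta-\varepsilon)T_1}\le1/2$. By
\eqref{e:gron}, for every $s\ge0$,
\[
\norm{x(s+T_1)}\le\tfrac12\norm{x(s)}+LT_1e^{\Gamma T_1}\norm{v}_{[s,s+T_1]} .
\]
Iterating this, and using \eqref{e:gron} on a final interval shorter than $T_1$,
proves exponential ISS.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Theorem \ref{t:main} gives $\omega(f,\sigma)\le\Lambda(\sigma)+\varepsilon$ for
every $f$ and every $\varepsilon>0$. If $\Lambda(\sigma)<0$, it gives exponential
ISS on taking $\eta=2\varepsilon=-\Lambda(\sigma)/2$. For the converse, fix $R$ and
$\ell<\Lambda_R(\sigma)$. We may assume $\delta\le1$. Put $D:=3R$.

\emph{Step 1: the network.} Node $i$ has one real coordinate $x_{i,z}$ for each
$z\in\P^{B_D(i)}$, carries the maximum norm, and has a scalar input. In
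configuration $q$ we call the coordinate with $z=q|_{B_D(i)}$ \emph{current}. For
parameters $K>0$ and $\kappa\in\,]0,1[$ define
\begin{gather*}
m_i(z,q):=\prod_{j\in B_D(i)}\mu_{z_jq_j},\qquad
W_i:=\max_zm_i(z,q)\abs{x_{i,z}},\\
U_i:=\max_{j\in B_D(i)}\kappa^{\dist(i,j)}W_j,\qquad
\lambda_i(q):=\min_{j\in B_D(i)}\lambda_{q_j}.
\end{gather*}
The dynamics is
\begin{equation}\label{e:univ}
\dot x_{i,z}=-\lambda_i(q)x_{i,z}+K\,\one_{\{z\text{ current}\}}\,(U_i-x_{i,z})+v_i .
\end{equation}
Assumption \ref{a:local} holds with $r=2D$. For the current coordinate $m_i(z,q)=1$,
so $U_i\ge\abs{x_{i,z}}$. Hence every coordinate obeys
\begin{equation}\label{e:mono}
\dot x_{i,z}\ge-\lambda_i(q)x_{i,z}+v_i .
\end{equation}

\emph{Step 2: Lyapunov-like functions.} Put $Y_k:=\sup_j\kappa^{\dist(k,j)}W_j$ and
$V_q(x):=\norm{(Y_k)_k}$. The products $m_i$ are at least $1$ and uniformly
bounded. This gives (i) of Assumption \ref{a:lyap} for $p=\infty$. For $p<\infty$
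we use in addition that $\sup_k\sum_j\kappa^{\dist(k,j)}<\infty$, by subexponential
growth. Property (iii) follows from $\mu_{z_jb}\le\mu_{z_ja}\mu_{ab}$.

For (ii), freeze $q$, set $v=0$, and multiply the solution by $e^{\lambda(q)t}$. By
homogeneity this replaces $\lambda_i(q)$ by $\lambda_i(q)-\lambda(q)\ge0$. The
coordinates that are not current now have nonincreasing modulus. The current ones
satisfy
\[
\abs{x_{i,z}(u)}\le e^{-Ku}\abs{x_{i,z}(0)}+\int_0^uKe^{-K(u-u')}U_i(u')\,du' ,
\]
and $\kappa^{\dist(k,i)}U_i\le Y_k$. Therefore $Y^*:=\sup_{[0,t]}Y_k$, which is
finite and at least $Y_k(0)$, satisfies $Y^*\le e^{-Kt}Y_k(0)+(1-e^{-Kt})Y^*$. So
$Y^*\le Y_k(0)$, which proves (ii).

\emph{Step 3: following an observer.} Let $0<h\le\delta/(4\Delta^{2D+1}+4)$ and
\[
\zeta:=2\overline\lambda h-D\ln\kappa-\ln(1-e^{-Kh}).
\]
We can make $\zeta$ arbitrarily small by choosing $h$ and $\kappa$ first and then
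$K$. These choices fix the network.

For every $c$ there are an $R$-observer $\gamma$ and $s<t$ with
$\Psi_R(\gamma;s,t)>c+\ell(t-s)$. On a half-open interval of length at most
$\delta$, an observer sees only nodes of one ball of radius $3R$, and each of them
switches at most once. Its balance there is therefore at most a constant $c_0$. In
particular $t-s\ge2\delta$ when $c$ is large.

Let $I_1,\dots,I_J$ be those intervals $]s+(k-1)\delta/2,\,s+k\delta/2]$ that lie
in $]s,t]$. Let $i_k$ be the value of $\gamma$ at the right end of $I_k$. For $k<J$,
\[
\dist(i_k,i_{k+1})\le D,\qquad
B_R(\gamma(u))\subset B_D(i_k)\quad\text{for }u\in I_k\cup I_{k+1}.
\]
The nodes of $B_{2D}(i_k)$ make at most $\Delta^{2D+1}$ switches during $I_k$. So
there is an interval $Q_k=[t_k-h,t_k]\subset I_k$ in which none of them switches.
Put $z_k:=\sigma(t_k)|_{B_D(i_k)}$.

Consider a solution that is nonnegative at time $t_1$ and has zero input
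afterwards. It stays nonnegative by \eqref{e:mono}. Let $\xi_k:=x_{i_k,z_k}(t_k)$.
Every node switches at most once in $]t_k,t_{k+1}]$, and no node of $B_D(i_k)$
switches in $Q_{k+1}$. Hence, for $u\in Q_{k+1}$,
\[
\ln m_{i_k}(z_k,\sigma(u))=\sum_{a\ne b}(\ln\mu_{ab})\,\mathrm N_{ab}(B_D(i_k);t_k,t_{k+1}).
\]
Together with \eqref{e:mono} this gives
\[
U_{i_{k+1}}(u)\ge\kappa^DW_{i_k}(u)\ge
\kappa^D\exp\bigl(\psi(B_D(i_k);t_k,t_{k+1})-\overline\lambda h\bigr)\xi_k .
\]
The coordinate $z_{k+1}$ of node $i_{k+1}$ is current throughout $Q_{k+1}$.
Integrating \eqref{e:univ} over this interval yields
\[
\xi_{k+1}\ge e^{-\overline\lambda h}(1-e^{-Kh})\inf_{Q_{k+1}}U_{i_{k+1}}
\ge\exp\bigl(\Psi_R(\gamma;t_k,t_{k+1})-\zeta\bigr)\xi_k .
\]
The intervals $]s,t_1]$ and $]t_J,t]$ have length at most $\delta$, and
$J\le2(t-s)/\delta$. Consequently
\begin{equation}\label{e:growth}
\xi_J\ge\exp\bigl(c-2c_0+(\ell-2\zeta/\delta)(t-s)\bigr)\xi_1 .
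\end{equation}

\emph{Step 4: conclusion.} Start at time $t_1$ from the coordinate unit vector with
$\xi_1=1$. The number $c$ is arbitrary, and $t_J-t_1$ differs from $t-s$ by at most
$2\delta$. So \eqref{e:growth} shows that $\omega(f,\sigma)\ge\ell-2\zeta/\delta$.
As $R$, $\ell$ and $\zeta$ are arbitrary, the formula follows.

If $\Lambda(\sigma)>0$, arrange that $\ell-2\zeta/\delta\ge0$. Start from $x(0)=0$,
with $v_{i_1}=1$ on $Q_1$ and zero input otherwise. By \eqref{e:mono} the solution
is nonnegative and $\xi_1\ge he^{-\overline\lambda h}$. By \eqref{e:growth}, inputs
of norm $1$ thus produce arbitrarily large states from rest. The network is not
ISS.
\end{proof}

\begin{proof}[Proof of Propositions \ref{p:ball} and \ref{p:adt}]
Take $R$ from Theorem \ref{t:main} with $\varepsilon=\eta/4$. Put
$T_2:=1+2c/\eta$ and $D:=\lceil R(2+T_2)\rceil$. Cut $]s,t]$ into at most
$1+(t-s)/T_2$ intervals of length at most $T_2$. On each of them an $R$-observer
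sees only nodes of one ball of radius $D$. Hence
\[
\Psi_R(\gamma;s,t)\le c\Bigl(1+\frac{t-s}{T_2}\Bigr)-\eta(t-s)\le c-\frac\eta2(t-s),
\]
and Theorem \ref{t:main} applies. Proposition \ref{p:adt} is the case
\[
c=\mathrm N_0\ln\mu+(\lambda_S+\lambda_U)\mathrm T_0,\qquad
\eta=\lambda_S(1-\overline\rho)-\lambda_U\overline\rho-\frac{\ln\mu}{\tau_a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clock}]
We write $\tau=\tau_n$. The phases are almost surely distinct.

(a) Fix $\vartheta\in\,]1/\alpha,1[$ and take $R$ from Theorem \ref{t:main} with
$\varepsilon=(1-\vartheta)\lambda/2$. Put $m:=\lceil\vartheta\tau/\tau_*\rceil$.
Suppose that no $R$-observer sees $m$ ticks within any period $]k\tau,(k+1)\tau]$.
Then the switches seen in one period cost at most $\vartheta\lambda\tau$. So every
clocked signal satisfies
\[
\Psi_R(\gamma;s,t)\le2\vartheta\lambda\tau-(1-\vartheta)\lambda(t-s),
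\]
and Theorem \ref{t:main} gives exponential ISS.

Otherwise there are distinct nodes $j_1,\dots,j_m$ with
$\varphi_{j_1}<\dots<\varphi_{j_m}$ and
\[
\sum_{l<m}\dist(j_l,j_{l+1})\le3Rm+R\tau\le Bm,\qquad B:=3R+R\tau_*/\vartheta .
\]
By \eqref{e:sum}, the sum of $\exp(-\theta\sum_l\dist(j_l,j_{l+1}))$ over all
sequences of $m$ nodes is at most $n2^m$. So at most $n(2e^{\theta B})^m$ sequences
satisfy the distance bound. A given sequence of distinct nodes has increasing
phases with probability $1/m!$. The probability of this case is therefore at most
\[
n\exp\bigl(-m(\ln m-1-\ln2-\theta B)\bigr).
\]
Since $m\ge\vartheta\alpha\ell_n$, this is at most $n^{1-\vartheta\alpha+o(1)}$,
which tends to $0$.

(b) Fix an integer $k>1+1/\alpha$. Take $D$ from Proposition \ref{p:ball} with
$c=k\ln\mu$ and $\eta=\lambda/2$, and put $T_3:=2k\tau_*$. For large $n$ we have
$\tau>T_3$, so ticks in an interval of length $T_3$ belong to distinct nodes. The
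probability that $k$ given nodes all tick within some such interval is at most
$(2T_3/\tau)^{k-1}$. Hence, outside an event of probability at most
$n\Delta^{(D+1)k}(2T_3/\tau)^{k-1}\to0$, every ball of radius $D$ has fewer than
$k$ ticks in every interval of length $T_3$. Then
\[
\psi(B_D(i);s,t)\le k\ln\mu\Bigl(1+\frac{t-s}{T_3}\Bigr)-\lambda(t-s)=c-\eta(t-s),
\]
and Proposition \ref{p:ball} applies.

(c) Fix $\alpha'\in\,]\alpha,1[$ and put $h:=\alpha'\tau_*$, so that
$\mu e^{-\lambda h}>1$. Choose $\kappa$ and $K$ such that
\[
\chi:=\kappa\mu(1-e^{-Kh/4})e^{-\lambda h}>1 .
\]
Let $m:=\lceil\tau/h\rceil$. Then $h/2\le\tau/m\le h$ and
$m\le(\alpha/\alpha')\ell_n+1$.

A maximal set of nodes at mutual distances greater than $2m$ has at least
$n/\Delta^{2m+1}=n^{1-o(1)}$ elements. As $G_n$ is connected, for large $n$ each of
them is the first node of a shortest path with $m$ nodes, and these paths are
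disjoint. Listing the nodes of a path in the order $1,3,5,\dots,6,4,2$ turns it
into a ring whose consecutive nodes are at distance at most $2$ in $G_n$. Put the
dynamics \eqref{e:ring} on each ring, and $\dot x_i=-\lambda x_i$ on all other
nodes. By \S\ref{s:ex}, with $Y_i:=\abs{x_i}$ off the rings, both assumptions hold
with $r=2$ and with $L,M$ independent of $n$.

Number the nodes of a ring by $1,\dots,m$ in ring order. Call the ring
\emph{aligned} if $(i-1)/m<\varphi_i<(i-\frac12)/m$ for all $i$. The rings are
aligned independently, each with probability
$(2m)^{-m}\ge n^{-\alpha/\alpha'-o(1)}$. So an aligned ring exists with probability
tending to $1$. Its nodes tick in cyclic order, with gaps of at least
$\tau/(2m)\ge h/4$. Start from a state with positive coordinates. By \eqref{e:hop}
and $\tau\le mh$, the content that begins to drain at node $1$ is multiplied by at
least $\chi^m>1$ in every period. The solution is unbounded.

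(d) Take $h:=\tau_*/2$, and choose $\kappa,K,\chi$ as in (c). Let $m=m_n\to\infty$
so slowly that $mh\le\tau$ and $(2\Delta^2\tau/h)^m=n^{o(1)}$. Use the same
construction with rings of $m$ nodes. A given ring satisfies
$(i-1)h<\varphi_i\tau<(i-\frac12)h$ for all $i$ with probability $(h/2\tau)^m$.
There are at least $n/\Delta^{2m+1}$ independent rings, so one of them does so with
probability tending to $1$. Start with unit content in compartment $0$ of its node
$1$, and zero elsewhere. By \eqref{e:hop}, the state has norm at least
$e^{-\lambda h}\chi^{m-1}$ at the first tick of node $m$. This tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:poisson}]
Fix $i$ and $t$. Apply Lemma \ref{l:path} with $w=\one_{\{i\}}$ to the
$J=\lfloor t/T\rfloor$ blocks that end at $t$, and apply \eqref{e:gron} on
$[0,t-JT]$. Suppose that, for all clocked signals,
\begin{equation}\label{e:hat}
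H_k\le\widehat H_k,\qquad\E\,\widehat H_k\le e^{-\eta kT}\qquad(0\le k\le J),
\end{equation}
where the $\widehat H_k$ depend only on the clocks. Then \eqref{e:mean} holds with
\[
\Theta_i(t):=e^{\Gamma T}\Bigl(e^{\eta t}\widehat H_J+LT\sum_{k=0}^J\widehat H_k\Bigr),
\]
whose mean is bounded in terms of $\eta,T,\Gamma,L$. So for (a) and (b) it suffices
to establish \eqref{e:hat}. We take $\widehat H_0:=1$.

(a) Take $T:=\max\{1,\ln(4C_0)/(\lambda-\eta)\}$, and let $R$ be the corresponding
radius in \eqref{e:gball}. Let $N_l(j)$ be the number of ticks in $B_R(j)$ during
block $l$. It is a Poisson variable with mean at most $\pi_0:=\nu T\Delta^{R+1}$,
and different blocks are independent. By \eqref{e:gball} we may take
\[
\widehat H_k:=(C_0e^{-\lambda T})^k\max\mu^{\sum_lN_l(c_l)},
\]
where the maximum is over the slow sequences $(c_{J-k+1},\dots,c_J)$ with $c_J=i$.
Choose $Q\ge1$ with $2^Q\ge\Delta^{2\rho+1}$, so that there are at most $2^{Qk}$
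such sequences. Bounding the $Q$-th power of the maximum by a sum and using
Jensen's inequality, we obtain
\[
\E\max\mu^{\sum_lN_l(c_l)}\le\bigl(2^{Qk}e^{k\pi_0(\mu^Q-1)}\bigr)^{1/Q}\le4^k
\]
as soon as $\pi_0(\mu^Q-1)\le\ln2$. This defines $\nu_0$ and proves \eqref{e:hat}.

(b) Partition $\Z^d$ into cubes of side $4\rho$. Call two cubes adjacent if their
indices differ by at most $1$ in every coordinate. In a given block, call a cube
\emph{occupied} if it contains a tick. For a cube $b$ let $\mathcal A(b)$ be the
connected component of $b$ in the set consisting of $b$ and the occupied cubes. Let
$N(b)$ be the number of ticks in $\mathcal A(b)$.

A cluster $S$ within distance $\rho$ of a node $j\in b$ lies in $\mathcal A(b)$,
and the only switching nodes in $B_{2\rho}(S)$ are those of $S$. Hence
$g(j)\le-\lambda T+N(b)\ln\mu$ for all $j\in b$.

The numbers of ticks in the cubes are independent Poisson variables with mean
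$\pi_1:=\nu T(4\rho)^d$. At most $9^{dk}$ connected sets of $k+1$ cubes contain
$b$, since each is traced by a walk of length $2k$ around a spanning tree. Summing
over those sets in which all cubes other than $b$ are occupied gives
\[
\E\,\mu^{N(b)}\le e^{\mu\pi_1}\sum_{k\ge0}9^{dk}(e^{\mu\pi_1}-1)^k\le2,
\]
provided that $\pi_1$ is below a constant depending on $d$ and $\mu$. Since
$\rho/T$ is bounded for $T\ge1$, this holds for $T=c_2\nu^{-1/(d+1)}$, where
$c_2>0$ is small and $\nu$ is small enough that $T\ge1$.

Consecutive terms of a slow sequence lie in equal or adjacent cubes. Let
$\widehat H_k$ be $(C_0e^{-\lambda T})^k$ times the sum of $\mu^{\sum_lN_l(b_l)}$
over the at most $3^{dk}$ such sequences of cubes that end in the cube of $i$. Here
$N_l$ is the count $N$ for block $l$. By independence of the blocks,
$\E\,\widehat H_k\le(2\cdot3^dC_0e^{-\lambda T})^k$. This is \eqref{e:hat} with
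$\eta=\lambda-T^{-1}\ln(2\cdot3^dC_0)$, which has the required form and is positive
for small $\nu$.

(c) Let $x_i=(u_i,y_i^0,y_i^1)$ with the maximum norm. Put
\[
W_i:=\max\{\abs{u_i},\abs{y_i^{q_i}},\mu\abs{y_i^{1-q_i}}\},\qquad
U_i:=\max_{j\in B_1(i)}W_j ,
\]
and consider
\[
\dot u_i=-\lambda u_i+U_i-u_i,\qquad
\dot y_i^{q_i}=-\lambda y_i^{q_i}+U_i-y_i^{q_i},\qquad
\dot y_i^{1-q_i}=-\lambda y_i^{1-q_i}.
\]
Assumption \ref{a:local} holds with $r=1$. Assumption \ref{a:lyap} holds with
$V_q=\sup_iW_i$ and $M=\mu$, by the argument of Step 2 in the proof of Theorem
\ref{t:exact}.

Start with all coordinates equal to $1$, and multiply the solution by
$e^{\lambda t}$. This removes the terms containing $\lambda$. All coordinates are
then positive and nondecreasing, and $\dot u_j\ge u_i-u_j$ for neighbours $i,j$,
whatever the modes. Induction along a shortest path gives
\[
u_j(t+t')\ge F_{\dist(i,j)}(t')\,u_i(t)\qquad\text{for all }i,j,
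\]
where $F_k$ is the distribution function of a sum of $k$ independent exponential
variables of mean $1$.

Use blocks of length $T:=\nu^{-1/(d+1)}$. Call a block \emph{good} if some node $j$
with $\dist(0,j)\le T/8$ ticks exactly once in the block, and does so in its middle
third. Each node does this with probability $(\nu T/3)e^{-\nu T}$, and the number
of candidates is at least a constant times $T^d$. Since $\nu T^{d+1}=1$ and
$\nu T\to0$, the blocks are good independently with probability at least some
$c_3>0$, for all small $\nu$.

Consider a good block. During its first quarter the value of $u_0$ propagates to
$u_j$. Until the tick, for a time of at least $T/12$, the coordinate $y_j^{q_j}$
relaxes towards $U_j\ge u_j$. After the tick this coordinate enters $W_j$ with
weight $\mu$, and $u_j$ relaxes towards $U_j\ge W_j$ for a time of at least $T/12$
before the last quarter begins. During the last quarter the value of $u_j$
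propagates back to $u_0$. Altogether $u_0$ is multiplied by at least
\[
\mu\,(1-e^{-T/12})^2F_{\lfloor T/8\rfloor}(T/4)^2 ,
\]
which exceeds $\sqrt\mu$ for large $T$. In the other blocks $u_0$ does not
decrease. The strong law of large numbers gives the claim with
$c_1=\frac12c_3\ln\mu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDF} {\sc S.~Bachmann, W.~De~Roeck, and M.~Fraas}, {\em The adiabatic
theorem and linear response theory for extended quantum systems}, Comm. Math.
Phys., 361 (2018).

\bibitem{CGGK} {\sc J.~T. Cox, A.~Gandolfi, P.~S. Griffin, and H.~Kesten}, {\em
Greedy lattice animals I: Upper bounds}, Ann. Appl. Probab., 3 (1993).

\bibitem{DT} {\sc M.~Della~Rossa and A.~Tanwani}, {\em Converse Lyapunov results
for stability of switched systems with average dwell-time}, ESAIM Control Optim.
Calc. Var., 31 (2025).

\bibitem{HM} {\sc J.~P. Hespanha and A.~S. Morse}, {\em Stability of switched
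systems with average dwell-time}, in Proc. 38th IEEE Conf. Decision and Control,
1999, pp.~2655--2660.

\bibitem{Kaw} {\sc C.~Kawan, A.~Mironchenko, A.~Swikir, N.~Noroozi, and M.~Zamani},
{\em A Lyapunov-based small-gain theorem for infinite networks}, IEEE Trans.
Automat. Control, 66 (2021); arXiv:1910.12746.

\bibitem{KC} {\sc A.~Kundu and D.~Chatterjee}, {\em Stabilizing switching signals:
a transition from point-wise to asymptotic conditions}, arXiv:1703.05483.

\bibitem{KCL} {\sc A.~Kundu, D.~Chatterjee, and D.~Liberzon}, {\em Generalized
switching signals for input-to-state stability of switched systems},
arXiv:1502.02440.

\bibitem{Lib} {\sc D.~Liberzon}, {\em Switching in Systems and Control},
Birkh\"auser, Boston, 2003.

\bibitem{LR} {\sc E.~H. Lieb and D.~W. Robinson}, {\em The finite group velocity of
quantum spin systems}, Comm. Math. Phys., 28 (1972), pp.~251--257.

\bibitem{LTL} {\sc S.~Liu, A.~Tanwani, and D.~Liberzon}, {\em ISS and integral-ISS
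of switched systems with nonlinear supply functions}, Math. Control Signals
Systems, 34 (2022).

\bibitem{MaS} {\sc C.~Maes and S.~B. Shlosman}, {\em Ergodicity of probabilistic
cellular automata: a constructive criterion}, Comm. Math. Phys., 135 (1991).

\bibitem{MYL} {\sc A.~Mironchenko, G.~Yang, and D.~Liberzon}, {\em Lyapunov
small-gain theorems for networks of not necessarily ISS hybrid systems},
Automatica, 88 (2018); arXiv:1610.01403.

\bibitem{MoS} {\sc N.~Motee and Q.~Sun}, {\em Localized stability certificates for
spatially distributed systems}, in Proc. IEEE Conf. Decision and Control.

\bibitem{ML} {\sc M.~A. M\"uller and D.~Liberzon}, {\em Input/output-to-state
stability and state-norm estimators for switched nonlinear systems}, Automatica, 48
(2012), pp.~2029--2039.

\bibitem{NO} {\sc H.~N. Nguyen and K.~Onak}, {\em Constant-time approximation
algorithms via local improvements}, in Proc. 49th IEEE Symp. Foundations of
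Computer Science, 2008.

\bibitem{Sha} {\sc M.~Sharifi, A.~Swikir, N.~Noroozi, and M.~Zamani}, {\em
Compositional construction of abstractions for infinite networks of discrete-time
switched systems}, Nonlinear Anal. Hybrid Syst., 44 (2022), 101173.

\bibitem{Sil} {\sc G.~F. Silva, A.~Donaire, R.~Middleton, A.~McFadyen, and
J.~Ford}, {\em Scalable input-to-state stability of nonlinear interconnected
systems}, IEEE Trans. Automat. Control, 70 (2025), pp.~1824--1834.

\bibitem{VCL} {\sc L.~Vu, D.~Chatterjee, and D.~Liberzon}, {\em Input-to-state
stability of switched systems and switching adaptive control}, Automatica, 43
(2007), pp.~639--646.

\bibitem{Zak} {\sc M.~Zaker, A.~Mironchenko, A.~Nejati, and A.~Lavaei}, {\em
Data-driven global stabilization of unknown infinite networks}, arXiv:2604.11024.

\end{thebibliography}
\end{document}
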